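# Hierarchical Hybrid Slicing and Kakeya Sets: The Comparison Exponent at Order One

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hierarchical Hybrid Sliced Wasserstein (H2SW) distance of Nguyen and Ho compares joint distributions, such as those of points and normals on a surface. At order one and with linear defining functions, it is a metric dominated by the joint Wasserstein distance $W_1$. We ask how far this domination can be reversed on $\mathbb B^d\times\mathbb S^m$, for $d\ge2$ and $m\ge1$. We construct examples showing that $W_1\le C\,\mathrm{H2SW}_1^\alpha$ fails for every $\alpha\ge 1/(d+m/2)$. We then prove that it holds for every smaller $\alpha>0$ if the Minkowski Kakeya conjecture is true in $\mathbb R^{m+2}$, and only if that conjecture is true in $\mathbb R^{m+1}$. Sharpness of the threshold for all $m$ is therefore equivalent to the Minkowski Kakeya conjecture. For $m=1$, sharpness follows from the theorem of Wang and Zahl. For points and normals in three dimensions, the exponent is $1/4$, given the four-dimensional Kakeya theorem of a 2026 preprint. On that space, the exponent of the ordinary sliced distance of order one is at most $2/9$.

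## 1 Introduction

The Wasserstein distance respects the geometry of data but is expensive to compute. The sliced Wasserstein (SW) distance [2] replaces it by an average of one-dimensional transport costs. The information lost in this replacement is measured by inequalities of the form $W\le C\,\mathrm{SW}^\alpha$.

On a Euclidean ball these inequalities are now well understood. In dimension $N$ and at order one, Bonnotte [3] obtained $\alpha=1/(N+1)$, and Carlier, Figalli, Mérigot and Wang [4] found the optimal value $1/N$. Niles-Weed and Shkrob [5] settled the max-sliced exponent at order one, and Zighem [6] settled all finite orders.

Many joint distributions live on a product of different domains. A surface with its normals, for example, gives a distribution on $\mathbb R^3\times\mathbb S^2$. For such data, Nguyen and Ho [1] introduced H2SW, which slices each factor separately and mixes the results with random weights. They prove that it is a metric. At order one and with linear defining functions, they also prove $\mathrm{H2SW}_1\le W_1$ [1, Proposition 3(iii)]. They give no reverse bound, and their evidence for an advantage over SW is experimental.

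We study the reverse bound in the setting of that proposition, on a ball times a sphere. For points and normals, the Euclidean theory supplies the exponent $1/6$. It takes no account of the curvature of the sphere or of the hierarchical slicing law. Both affect the answer, and determining it turns out to be a Kakeya problem.

**Contribution.** Let $d\ge2$, $m\ge1$ and $\beta=d+m/2$. All results concern order one and linear defining functions on $\mathbb B^d\times\mathbb S^m$.

1. We turn any Kakeya set in $\mathbb R^{m+1}$ into pairs of distributions that H2SW barely separates. They show unconditionally that no inequality with exponent $1/\beta$ or larger holds.
2. Assuming the Minkowski Kakeya conjecture in $\mathbb R^{m+2}$, we prove the inequality with every positive exponent below $1/\beta$. It holds for all distributions, including point clouds. The main step is an $L^1$ lower bound for solutions of the wave equation.
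3. We show unconditionally that the exponent of SW is at most $1/(\beta+1/2)$. Wherever the second result applies, hierarchical slicing has a strictly better exponent than ordinary slicing.

**Organization.** Section 2 fixes definitions. Section 3 states the results, and Section 4 specializes them to curves and surfaces. Section 5 concludes. Proofs, auxiliary tools and related work are in the Appendices.

## 2 Preliminaries

**Joint Wasserstein distance.** Let $\mathcal X=\mathbb B^d\times\mathbb S^m$, where $\mathbb B^d$ is the closed unit ball, and write $n=m+1$. We define $W_1$ on $\mathcal P(\mathcal X)$ with the cost $|x-x'|+|y-y'|$. Using the great-circle distance changes only constants.

**Sliced distances.** Let $\theta\in\mathbb S^{d-1}$, $\vartheta\in\mathbb S^m$ and $\psi\in\mathbb S^1$ be independent and uniform. With linear defining functions,
$$
\mathrm{H2SW}_1(\mu,\nu)=\mathbb E\,W_1(\pi\sharp\mu,\pi\sharp\nu),\qquad \pi(x,y)=\psi_1\,\theta\cdot x+\psi_2\,\vartheta\cdot y .
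$$
On the sphere these are the parallel slices of [7], one of the options in [1, Example 1]. The distance $\mathrm{SW}_1$ instead uses a uniform direction in $\mathbb S^{d+m}$. That law has density proportional to $|\psi_1|^{d-1}|\psi_2|^m$ with respect to the hierarchical law, so $\mathrm{SW}_1\le C\,\mathrm{H2SW}_1$.

On the line, $W_1$ is the $L^1$ distance between distribution functions. Putting $\sigma=\mu-\nu$ and $v=(\psi_2/\psi_1)\vartheta$ therefore gives
$$
\mathrm{H2SW}_1(\mu,\nu)=c\int_{\mathbb S^{d-1}}\int_{\mathbb R^{n}}\int_{\mathbb R}\big|\sigma\{\theta\cdot x+v\cdot y\le h\}\big|\,\frac{dh\,dv\,d\theta}{|v|^m(1+|v|^2)^{3/2}} . \tag{1}
$$

**Comparison exponent.** For a distance $D$, let $\alpha(D)$ be the supremum of the $\alpha\ge0$ for which $W_1\le CD^\alpha$ holds on $\mathcal P(\mathcal X)$ with some constant $C$.

**Kakeya conjecture.** A *Kakeya set* is a compact set containing a unit segment in every direction. Besicovitch showed that such sets can have measure zero in every dimension at least two. Write $E^\delta$ for the $\delta$-neighborhood of $E$. We use the lower Minkowski form of the conjecture.

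> $\mathrm{Kakeya}(N)$: every Kakeya set $E\subset\mathbb R^N$ satisfies $|E^\delta|\ge c_{E,\varepsilon}\delta^\varepsilon$ for all $\varepsilon>0$ and $0<\delta<1$.

This form follows from the Hausdorff form. It is due to Davies [8] for $N=2$ and to Wang and Zahl [9] for $N=3$. For $N=4$, the Hausdorff form is the main theorem of the preprint [10].

## 3 The Comparison Exponent of H2SW

We first give the examples and then the matching inequality.

### 3.1 Limits on the Exponent

**Theorem 1.** *Let $E\subset\mathbb R^{m+1}$ be a Kakeya set. For every large $\lambda$ there are $\mu,\nu\in\mathcal P(\mathcal X)$ such that, with $\delta=\lambda^{-1/2}$,*
$$
W_1(\mu,\nu)\ge c\lambda^{-1},\qquad \mathrm{H2SW}_1(\mu,\nu)\le C\lambda^{-\beta}\,|E^{\delta}|^{1/(3m+5)} .
$$
*The constants do not depend on $\lambda$. Both distributions have smooth densities between $1/2$ and $3/2$ with respect to the uniform distribution.*

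The proof is in Appendix A.1. An oscillation on a small spherical cap is visible in (1) only when $v$ is near a certain line. We place these lines inside copies of $E$.

**Proposition 1.** *We have $\alpha(\mathrm{SW}_1)\le 1/(\beta+1/2)$.*

The proof is in Appendix A.2. The example oscillates at frequency $\lambda$ in the spherical variable alone, so only slices with $|\psi_1|\lesssim1/\lambda$ detect it. These slices have probability about $\lambda^{-d}$ under SW and about $\lambda^{-1}$ under H2SW.

### 3.2 A Matching Inequality

**Waves.** Let $(s,\zeta)$ be the frequency variables of $(a,z)\in\mathbb R\times\mathbb R^m$, and let $P$ be the Fourier multiplier $|\zeta|^2/s$. Then $u(\cdot,t)=e^{itP}u_0$ solves $\partial_a\partial_tu=\Delta_zu$, the wave equation in null coordinates.

**Theorem 2.** *Assume $\mathrm{Kakeya}(m+2)$. Let $\Gamma\subset\{s\ne0\}$ be compact and let $B\subset\mathbb R^{1+m}$ be a ball. There is a ball $B'$ such that, for all $\varepsilon,N>0$, all $\lambda\ge1$, and all $u_0\in L^1$ with Fourier support in $\lambda\Gamma$,*
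$$
\|u_0\|_{L^1(B)}\le C\lambda^{\varepsilon}\|u\|_{L^1(B'\times[1/16,1/8])}+C\lambda^{-N}\|u_0\|_{1},
$$
*where $C$ does not depend on $\lambda$ or $u_0$.*

The proof is in Appendix A.3. The $L^1$ norm of a wave could drop because its wave packets crowd into a small set, or because they interfere to form narrow peaks. The Kakeya hypothesis controls the first effect, and refined decoupling controls the second.

**Theorem 3.** *Assume $\mathrm{Kakeya}(m+2)$. For every $\varepsilon>0$ there is $c>0$ such that*
$$
\mathrm{H2SW}_1(\mu,\nu)\ge c\,W_1(\mu,\nu)^{\beta+\varepsilon}\qquad\text{for all }\mu,\nu\in\mathcal P(\mathcal X).
$$

The proof is in Appendix A.4. After stereographic projection, the half-space masses in (1) determine waves whose initial data are projections of $\sigma$.

**Corollary 1.** *The inequality $W_1\le C\,\mathrm{H2SW}_1^\alpha$ fails for every $\alpha\ge1/\beta$. Moreover,*
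$$
\mathrm{Kakeya}(m+2)\ \Longrightarrow\ \alpha(\mathrm{H2SW}_1)=\frac1{d+m/2}\ \Longrightarrow\ \mathrm{Kakeya}(m+1).
$$
*For any fixed $d\ge2$, the middle equality holds for all $m\ge1$ if and only if $\mathrm{Kakeya}(N)$ holds for all $N\ge2$.*

The proof is in Appendix A.5.

## 4 Consequences for Points and Normals

The table specializes the results to plane curves and to the surface data of [1].

| Domain | Exponent supplied by [4] | $\alpha(\mathrm{SW}_1)$ | $\alpha(\mathrm{H2SW}_1)$ | Kakeya input |
|---|---|---|---|---|
| $\mathbb B^2\times\mathbb S^1$ | $1/4$ | $\le1/3$ | $2/5$ | Wang–Zahl [9] |
| $\mathbb B^3\times\mathbb S^2$ | $1/6$ | $\le2/9$ | $1/4$ | preprint [10] |

The Kakeya input is used only for the lower bound on $\alpha(\mathrm{H2SW}_1)$. We use the statement of [10] and have not checked its proof.

## 5 Conclusion

At order one with linear defining functions, the comparison exponent of H2SW on $\mathbb B^d\times\mathbb S^m$ is at most $1/(d+m/2)$. Equality for all $m$ is equivalent to the Minkowski Kakeya conjecture. For a single $m$, our necessary and sufficient conditions differ by one dimension. We do not determine the exponent for orders $p>1$ or for the circular defining function, which are the choices in the mesh experiments of [1].

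# Supplement

Appendix A proves the results of Section 3. Appendix B supplies the three tools used for Theorem 2. Appendix C discusses related work.

## A Proofs

### A.1 Proof of Theorem 1

Put $V=|E^\delta|$ and $L=\max(1,V^{-1/(3m+5)})$. Since $\delta^m\lesssim V\lesssim1$, we have $L\delta\le1$ for large $\lambda$.

**The lines.** Choose about $\delta^{-m}$ points $y_j\in\mathbb S^m$ that are $3\delta$-separated and within $1/10$ of $e_n$. Let $c_j$ be the midpoint of a unit segment of $E$ with direction $y_j$. Choose $k_j\in n^{-1}\mathbb Z^n$ with $|100Lc_j-k_j|\le1$, and set
$$
b_j=10e_1+100Lc_j-k_j,\qquad \ell_j=b_j+\mathbb Ry_j .
$$
Each $\ell_j$ is at distance at least $8$ from the origin. Also $\ell_j\cap B_{2L}\subset100LE+10e_1-k_j$, and $k_j$ takes $O(L^n)$ values. Hence the set $Z=B_L\cap\bigcup_j\ell_j^{L^2\delta}$ satisfies
$$
|Z|\lesssim L^{2n}|E^{L\delta}|\lesssim L^{3n}V .
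$$

**The function on the sphere.** Let $\chi_j$ be a standard bump of height one and radius $\delta$ at $y_j$. Define
$$
f(y)=\sum_j\pm\chi_j(y)e^{i\lambda b_j\cdot y},\qquad g_j(v)=\int_{\mathbb S^m}\chi_j(y)e^{i\lambda(b_j-v)\cdot y}dy .
$$
Rescale the $j$th cap to unit size. The linear part of the phase then has gradient of size $\operatorname{dist}(v,\ell_j)/\delta$, and the remainder has derivatives $O(1+|v|)$. Integration by parts gives
$$
|g_j(v)|\lesssim_N\delta^m\Big(1+\frac{\operatorname{dist}(v,\ell_j)}{\delta(1+|v|)}\Big)^{-N}. \tag{2}
$$
Thus $G=(\sum_j|g_j|^2)^{1/2}$ satisfies $\int_{B_r}G^2\lesssim r^n\delta^{2m}$ for $r\ge1$. Put $w(v)=|v|^{-m}(1+|v|)^{-2}$. We bound $\int Gw$ on four regions.

- On $B_1$, (2) gives $O(\delta^N)$.
- Outside $B_L$, Cauchy–Schwarz on dyadic shells gives $O(\delta^m/L)$.
- On $Z\setminus B_1$, Cauchy–Schwarz gives $O(\delta^m|Z|^{1/2})$.
- On the rest of $B_L$, the ratio in (2) is at least $L/2$ for every $j$. This gives $O(\delta^mL^{-N})$.

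Choosing the signs at random, we obtain an $f$ with
$$
\int|\widehat{f\,dy}(\lambda v)|\,w(v)\,dv\le\int Gw\lesssim\lambda^{-m/2}V^{1/(3m+5)}. \tag{3}
$$

**The distributions.** Let $\phi$ be a smooth probability density supported inside $\mathbb B^d$. Consider the complex measure of mass zero
$$
\sigma=\lambda^{-1}\partial_{x_1}\big(e^{i\lambda x_1}\phi(x)\big)f(y)\,dx\,dy .
$$
The function $h\mapsto\sigma\{\theta\cdot x+v\cdot y\le h\}$ is supported in $|h|\le1+|v|$. Its Fourier transform is $\lambda^{-1}\theta_1\hat\phi(s\theta-\lambda e_1)\widehat{f\,dy}(sv)$. The right side of (1) is therefore at most
$$
C\lambda^{-1}\iint|\hat\phi(s\theta-\lambda e_1)|\int|\widehat{f\,dy}(sv)|\,w(v)\,dv\,ds\,d\theta .
$$
Values of $|s|$ outside $[\lambda/2,2\lambda]$ contribute $O(\lambda^{-N})$. For the other values, use (3) after dilating $v$, together with $\iint|\hat\phi(s\theta-\lambda e_1)|\,ds\,d\theta\lesssim\lambda^{1-d}$. The total is $O(\lambda^{-\beta}V^{1/(3m+5)})$.

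The function $\lambda^{-1}e^{-i\lambda x_1}\overline{f(y)}$ is $O(1)$-Lipschitz, and its integral against $\sigma$ has modulus $\lambda^{-1}\|f\|_2^2\gtrsim\lambda^{-1}$. So the real or the imaginary part of $\sigma$ has Kantorovich–Rubinstein norm $\gtrsim\lambda^{-1}$. Its density is bounded. Take $\nu$ uniform, and obtain $\mu$ by adding a small fixed multiple of this part. ∎

### A.2 Proof of Proposition 1

Let $Y(y)=\operatorname{Re}(y_1+iy_2)^k$. This spherical harmonic is $k$-Lipschitz, and $\|Y\|_1\asymp\|Y\|_2^2\asymp k^{-(m-1)/2}$. With $\phi$ as above, let $\mu$ and $\nu$ be the positive and negative parts of
$$
\sigma=2\|Y\|_1^{-1}\phi(x)Y(y)\,dx\,dy .
$$
Testing against $Y/k$ gives $W_1(\mu,\nu)\gtrsim1/k$.

Consider a direction $(\omega_1,\omega_2)\in\mathbb S^{d+m}$. Suppose first that $|\omega_1|\ge k^{\varepsilon-1}$. After integration in $x$, the projected distribution function of $\sigma$ is the integral of $2Y/\|Y\|_1$ against a function whose derivatives of order $i$ are $O(|\omega_1|^{-i})$. Repeated integration by parts with the spherical Laplacian shows that it is $O(k^{-N})$.

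The remaining directions have probability $O(k^{d\varepsilon-d})$. Convolution with a projection of $\phi$ does not increase $L^1$ norms, so it suffices to project $Y$ along $\vartheta=\omega_2/|\omega_2|$. The Funk–Hecke formula gives
$$
\int_{\vartheta\cdot y\le h}Y\,dy=-c_mY(\vartheta)(1-h^2)^{m/2}Q(h),
$$
where $Q$ is the zonal polynomial of degree $k-1$ on $\mathbb S^{m+2}$ with $Q(1)=1$. Since $\int_{-1}^1 Q^2(1-h^2)^{m/2}dh\asymp k^{-m-1}$, the $L^1(dh)$ norm is $O(|Y(\vartheta)|k^{-(m+1)/2})$.

The vector $\vartheta$ is uniform and independent of $|\omega_1|$. Hence $\mathrm{SW}_1(\mu,\nu)\lesssim k^{-\beta-1/2+d\varepsilon}$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 2

We use refined decoupling and Lemmas 1 and 2, all from Appendix B.

Fix an integer $J\ge2$, and write $\lambda=K^{J+1}$ and $\Lambda=K^{1/J}$. We may assume that $K$ is large. Implicit constants may depend on $J,N,\Gamma,B$, but **every exponent denoted by $C$ depends only on $m$**. We write $X\lessapprox Y$ for $X\lesssim\Lambda^CY$.

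A function is *negligible* if it is $O(K^{-N}(1+|\mathbf x|/\lambda)^{-N})$, where $\mathbf x=(a,z,t)$ and $N$ can be prescribed arbitrarily. Negligible functions, and their integrals, are omitted from the inequalities below.

**Step 1: Localization.** Dilate by $\lambda$ and normalize, so that $u_0$ has Fourier support in $\Gamma$ and $\|u_0\|_1=1$. Then $|u|\lesssim1$. Since $J$ is arbitrary, it suffices to prove
$$
\|u_0\|_{L^1(\lambda B)}\lesssim K^C\lambda^{-1}\|u\|_{L^1(\lambda B'\times[\lambda/16,\lambda/8])}.
$$
Define
$$
\mathcal EF=\lambda^{-1}\int e^{-itP}F(\cdot,t)\,dt .
$$
Let $\Psi=\Psi_1(a/\lambda,z/\lambda)\Psi_2(t/\lambda)$ be a smooth cutoff. Here $\Psi_2$ is supported in $[1/16,1/8]$ and has integral one, while $\Psi_1$ is supported in $B'$ and equals one on a large ball containing $B$.

The transform of $\Psi u$ decays rapidly at scale $1/\lambda$ away from the part of the cone $\omega=|\zeta|^2/s$ over $\Gamma$. Cut it off smoothly to $|\omega-|\zeta|^2/s|\le K^{-J}$ and to a fixed neighborhood of $\Gamma$. The resulting function $F$ differs negligibly from $\Psi u$.

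At these frequencies, the kernel of $e^{-itP}$ decays rapidly beyond distance $O(1+|t|)$. So $\mathcal EF=u_0$ on $\lambda B$ up to a negligible error, if $B'$ is large enough.

Split $F$ smoothly into $O(K)$ pieces according to $s$. It now suffices to prove
$$
\|\mathcal EF\|_1\lesssim K^C\lambda^{-1}\|F\|_1 \tag{4}
$$
when $|F|\lesssim_N(1+|\mathbf x|/\lambda)^{-N}$ for all $N$, and $\hat F$ is supported where
$$
|s-s_0|\le K^{-1},\qquad|\zeta|\lesssim1,\qquad\big|\omega-|\zeta|^2/s\big|\le K^{-J},
$$
for some $|s_0|\asymp1$.

**Step 2: A tree of wave packets.** Each node $\tau$ of depth $j\le J$ will have a function $F_\tau$, a bounded vector $\xi_\tau\in\mathbb R^m$, and coordinates
$$
a_\tau=K^{-1}(a+\xi_\tau\cdot z+|\xi_\tau|^2t),\qquad z_\tau=K^{-j/2}(z+2t\xi_\tau),\qquad t_\tau=K^{-j}t .
$$
The dual variables are
$$
Ks,\qquad \zeta_\tau=K^{j/2}(\zeta-s\xi_\tau),\qquad \omega_\tau=|\zeta_\tau|^2/s+K^j(\omega-|\zeta|^2/s).
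$$
The root has function $F$ and vector $0$.

Fix $\chi\in C_c^\infty(\mathbb R^m)$ whose integer translates sum to one. For $j<J$, the children $\tau'$ of $\tau$ are indexed by $\gamma\in K^{-1/2}\mathbb Z^m$. Obtain $F_{\tau'}$ from $F_\tau$ by the multiplier $\chi(K^{1/2}(\zeta_\tau-\gamma))$, keeping only nonzero children. Put $\gamma'=\gamma/s_0$ and $\xi_{\tau'}=\xi_\tau+K^{-j/2}\gamma'$. Then
$$
a_{\tau'}=a_\tau+\frac{\gamma'\cdot z_\tau+|\gamma'|^2t_\tau}{K},\qquad z_{\tau'}=\frac{z_\tau+2t_\tau\gamma'}{K^{1/2}},\qquad t_{\tau'}=\frac{t_\tau}K. \tag{5}
$$
By induction, each $F_\tau$ has the same decay as $F$. In its own coordinates, its Fourier support lies within $O(1)$ of $(Ks_0,0,0)$. Set
$$
S_j=\Big(\sum_{\text{depth}(\tau)=j}|F_\tau|^2\Big)^{1/2}.
$$

A *plank* $T$ of $\tau$ is a unit lattice cube in the coordinates of $\tau$. Let $\eta_T\ge0$ be the corresponding translates of a Schwartz partition of unity with compact Fourier support. Put
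$$
F_T=\eta_TF_\tau,\qquad A_T=\max\eta_T^{1/2}|F_\tau| .
$$
Then $|F_T|\le A_T\eta_T^{1/2}$. For a large fixed $N_1$, the packets with $A_T<K^{-N_1}$ have a negligible sum, also after applying $\mathcal E$. We discard them. The remaining planks are polynomially many in $K$ and lie in $|\mathbf x|\le\Lambda\lambda$.

**Step 3: Energy and support.** Fix $1\le j\le J$. We claim that the planks of depth $j$ split into $O(\log^2K)$ classes $\mathbb T$ with the following properties. For each class there are $A,\kappa>0$ such that $A_T\asymp A$ on $\mathbb T$ and
$$
A^2\sum_{T\in\mathbb T}|T|\lessapprox\kappa\|S_j\|_1. \tag{6}
$$
Moreover, for $r\ge\Lambda$, the union $U_r=\bigcup_{T\in\mathbb T}rT$ of the concentric dilates satisfies
$$
|U_r|+K^j\sup_{t^*}\big|U_r\cap\{t=t^*\}\big|\lessapprox r^C\kappa^{-1}\|S_j\|_1, \tag{7}
$$
where slices carry $n$-dimensional measure.

We first find a cube near each $T$ on which $|F_\tau|$ is large. Work in the coordinates of $\tau$. Let $\mathbf x_T$ attain the maximum defining $A_T$. It lies in $\Lambda T$, because $A_T\ge K^{-N_1}$ and $|F_\tau|\lesssim1$.

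Put $N_2=J(N_1+1)$, and let $\mathbf p$ maximize $|F_\tau(\mathbf x)|(1+|\mathbf x-\mathbf x_T|)^{-N_2}$. Then
$$
|\mathbf p-\mathbf x_T|\le\Lambda,\qquad |F_\tau(\mathbf p)|\ge A_T,\qquad |F_\tau(\mathbf x)|\le|F_\tau(\mathbf p)|(1+|\mathbf x-\mathbf p|)^{N_2}.
$$
After removing its modulation, $F_\tau$ is reproduced by convolution with a fixed Schwartz function. So its gradient near $\mathbf p$ is $O(|F_\tau(\mathbf p)|)$. Hence $|F_\tau|\ge A_T/2$ on some cube $T'$ of the lattice $c\mathbb Z^{m+2}$, where $c>0$ is independent of $K$. Call $T'$ the *core* of $T$. It lies within $O(\Lambda)$ of $T$, so the cores of one node overlap $\lessapprox1$ times.

Let $\kappa(T)$ be the largest power of two such that $S_j>\kappa(T)$ on a proportion at least $1-1/\Lambda$ of $T'$. Both $A_T$ and $\kappa(T)$ lie between fixed powers of $K$. Classify the planks by $\kappa(T)$ and the dyadic size of $A_T$.

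Within a class, $S_j\le2\kappa$ on a proportion at least $1/\Lambda$ of each core. Therefore
$$
A^2\sum_{T\in\mathbb T}|T|\lessapprox\int_{S_j\le2\kappa}S_j^2\le2\kappa\|S_j\|_1,
$$
which is (6).

For (7), return to the original coordinates. Each core is a union of segments with direction $(|\xi_\tau|^2,-2\xi_\tau,1)$, over a time interval from a fixed grid of length $cK^j$. At least half of these segments spend a proportion at least $1-2/\Lambda$ of their time in $\{S_j>\kappa\}$. Call them good.

Fix $t^*$. The planks whose dilates $rT$ meet $\{t=t^*\}$ have cores over $O(r)$ grid intervals. Extend their good segments to time $t^*$, and let $Y$ be the set of points reached.

The Lipschitz constant of $S_j$ is polynomial in $K$. So there is a fixed negative power $\delta$ of $K$ for which the $\delta K^j$-neighborhood of $\{S_j>\kappa\}$ lies in $\{S_j>\kappa/2\}$. Apply Lemma 1 on each grid interval, rescaled to unit length, with $\varepsilon$ defined by $\delta^\varepsilon=\Lambda^{-1/2}$. This gives
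$$
|Y|\lessapprox r^CK^{-j}\,\big|\{S_j>\kappa/2\}\cap\{|t-t^*|\lesssim rK^j\}\big| .
$$
About every point of the slice of $U_r$, there is a plate as in Lemma 2, with $h\asymp rK$ and $w\asymp rK^{j/2}$, in which $Y$ has density $\gtrsim r^{-n}$. By that lemma, the slice has measure $\lessapprox r^C|Y|$. Chebyshev's inequality now bounds each slice, and integration in $t^*$ bounds the volume. This proves (7).

**Step 4: One level of the tree.** We claim that
$$
\|S_{j+1}\|_1\lessapprox\|S_j\|_1\qquad(0\le j<J). \tag{8}
$$
Fix a node $\tau$ of depth $j$ and a class $\mathbb T$ of depth $j+1$. Let $\mathbb T_\tau$ consist of the planks in $\mathbb T$ that belong to children of $\tau$. Put $G=\sum_{T\in\mathbb T_\tau}F_T$, and let $\mathsf n=\sum_{T\in\mathbb T_\tau}1_{C_1\Lambda T}$ for a large constant $C_1$.

By (5), in the coordinates of $\tau$ each such plank is comparable to a unit interval in $a_\tau$ times a tube of width $K^{1/2}$ and length $K$. Fix $a_\tau$. Again by (5), the restriction of $F_T$ has Fourier support in a block of dimensions $O(K^{-1/2})\times\dots\times O(K^{-1})$, tangent at $\gamma$ to the paraboloid $\omega_\tau=|\zeta_\tau|^2/s_0$. Each tube carries $O(\Lambda)$ packets that are not negligible on this hyperplane.

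Let $q=2+4/m$. Apply refined decoupling on the dyadic level sets of $\mathsf n$, and integrate in $a_\tau$. We obtain
$$
\int_{\mathsf n\ge1}|G|^q\,\mathsf n^{1-q/2}\lessapprox A^q\sum_{T\in\mathbb T_\tau}|T| .
$$
For $M\ge1$, let $b_{\tau,\mathbb T}$ equal $|G|$ where $\mathsf n\ge1$ and $|G|>MA\,\mathsf n^{1/2}$, and zero elsewhere. Then
$$
\|b_{\tau,\mathbb T}\|_2^2\lessapprox M^{-4/m}A^2\sum_{T\in\mathbb T_\tau}|T|. \tag{9}
$$
With $b_\tau=\sum_{\mathbb T}b_{\tau,\mathbb T}$, we have
$$
|F_\tau|\le M\sum_{\mathbb T}A\,\mathsf n^{1/2}+b_\tau. \tag{10}
$$

Let $\mathcal A_\tau$ denote averaging, at fixed time, over translates of the plate $\{|a_\tau|\le\Lambda,\ |z_\tau|\le\Lambda K^{1/2}\}$. The children of $F_\tau$ are its convolutions in $z_\tau$ with the kernels $K^{-m/2}\check\chi(K^{-1/2}z_\tau)e^{i\gamma\cdot z_\tau}$. Apply Bessel's inequality on cubes of side $2\pi K^{1/2}$, and then the reproducing formula in $a_\tau$. This gives the pointwise bound
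$$
\sum_{\tau'\text{ child of }\tau}|F_{\tau'}|^2\lessapprox\mathcal A_\tau|F_\tau|^2. \tag{11}
$$
On the plate centered at $\mathbf x$, the sum $\sum_{\mathbb T}A\,\mathsf n^{1/2}$ is at most
$$
\Sigma_\tau(\mathbf x)=\sum_{\mathbb T}A\Big(\sum_{T\in\mathbb T_\tau}1_{C_2\Lambda T}(\mathbf x)\Big)^{1/2},
$$
for a larger constant $C_2$.

If $0\le f\le g+b$ with $g,b\ge0$, then $f^2\lesssim f^{1/2}g^{3/2}+b^2$. Apply this to (10), average, and use Young's inequality:
$$
\mathcal A_\tau|F_\tau|^2\lesssim M^{-2}\Sigma_\tau^2+\mathcal A_\tau b_\tau^2+M^{12}\big(\mathcal A_\tau|F_\tau|^{1/2}\big)^4 .
$$
Insert this in (11), sum over $\tau$, take square roots and integrate.

In the first two terms, the contribution of each class is supported in its set $U_{C_2\Lambda}$. Cauchy–Schwarz with (6), (7) and (9) bounds these terms by $\lessapprox(M^{-1}+M^{-2/m})\|S_{j+1}\|_1$. By Lemma 2, applied at each time, the last term contributes
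$$
M^6\big\|(\mathcal A_\tau|F_\tau|^{1/2})_\tau\big\|_{L^2(\ell^4)}^2\lessapprox M^6\big\|(|F_\tau|^{1/2})_\tau\big\|_{L^2(\ell^4)}^2=M^6\|S_j\|_1 .
$$
Thus
$$
\|S_{j+1}\|_1\lessapprox(M^{-1}+M^{-2/m})\|S_{j+1}\|_1+M^6\|S_j\|_1 .
$$
Take $M$ to be a large power of $\Lambda$, with exponent depending only on $m$, and absorb the first term. This proves (8). Since $\Lambda^J=K$, iteration yields
$$
\|S_J\|_1\lesssim K^C\|F\|_1. \tag{12}
$$

**Step 5: Return to time zero.** Fix a class $\mathbb T$ of depth $J$, and put $G=\sum_{T\in\mathbb T}F_T$. A given frequency is compatible with $O(1)$ children at each level, so the Fourier supports belonging to different nodes overlap boundedly. Hence $\|G\|_2^2\lesssim A^2\sum|T|$. The planks lie in $|t|\le\Lambda\lambda$ and $e^{-itP}$ is unitary, so (6) gives
$$
\|\mathcal EG\|_2^2\lessapprox\lambda^{-1}\kappa\|S_J\|_1 .
$$
In the coordinates of a node $\tau$ of depth $J$, the backward propagator is $e^{-it_\tau|\zeta_\tau|^2/s}$. The symbol $|\zeta_\tau|^2/s$ has bounded derivatives in $(Ks,\zeta_\tau)$ on the Fourier support of $F_T$, and the relevant times satisfy $|t_\tau|\lesssim\Lambda K$. So $\mathcal EF_T$ is negligible outside the time-zero slice of $K^2T$.

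By (7), the union of these slices has measure $\lesssim K^C\lambda^{-1}\kappa^{-1}\|S_J\|_1$. Cauchy–Schwarz gives
$$
\|\mathcal EG\|_1\lesssim K^C\lambda^{-1}\|S_J\|_1 .
$$
Summing over the classes and using (12) proves (4). ∎

### A.4 Proof of Theorem 3

Write $H=\mathrm{H2SW}_1(\mu,\nu)$ and $\sigma=\mu-\nu$.

**Step 1: Stereographic coordinates.** For $y\ne e_n$, put
$$
y=\frac{(2w,\,|w|^2-1)}{1+|w|^2},\qquad X=(1+|w|^2)x .
$$
Let $\tilde\sigma$ be the image of $\sigma|_{\{y\ne e_n\}}$ in the variables $(X,w)\in\mathbb R^d\times\mathbb R^m$. For $0<\rho\le1$, let $\sigma_{\theta,\rho}$ be the image of $\tilde\sigma$ under $(X,w)\mapsto(\rho\,\theta\cdot X,w)$. For $t\in[1/16,1/8]$, define
$$
R_{\theta,\rho}(a,z,t)=\tilde\sigma\Big\{\rho\,\theta\cdot X+\frac{|w-z|^2}{4t}\le a\Big\}=\big(\sigma_{\theta,\rho}*1_{\{a\ge|z|^2/4t\}}\big)(a,z).
$$
This equals $\sigma\{\rho\,\theta\cdot x+v\cdot y\le h\}$, where $v=(v',v_n)$ and $h$ are determined by
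$$
v_n-h=\frac1{4t},\qquad v'=-\frac z{4t},\qquad v_n+h=a-\frac{|z|^2}{4t}.
$$
The omitted set $\{y=e_n\}$ does not meet this half-space, because $v_n-h\ge2$.

The map $(a,z,t)\mapsto(v,h)$ is a diffeomorphism onto its image. In (1), the half-space has parameters $(v/\rho,h/\rho)$. For bounded $(v,h)$, the weight there is $\gtrsim\rho^{m+3}$, and the dilation has Jacobian $\rho^{-m-2}$. So for every fixed ball $B''$,
$$
\int_{\mathbb S^{d-1}}\|R_{\theta,\rho}\|_{L^1(B''\times[1/16,1/8])}\,d\theta\lesssim H/\rho. \tag{13}
$$

**Step 2: Applying the wave estimate.** Fix $\chi\in C_c^\infty(\{s\ne0\})$. Let $u_{\theta,\rho}$ be obtained from $\sigma_{\theta,\rho}$ by the multiplier $\chi(\cdot/\lambda)$. Its $L^1$ norm is $O(1)$.

Away from $s=0$, the Fourier transform of $1_{\{a\ge|z|^2/4t\}}$ is
$$
(is)^{-1}\big(4\pi t/(is)\big)^{m/2}e^{it|\zeta|^2/s}.
$$
Hence $e^{itP}u_{\theta,\rho}$ is $\lambda^{1+m/2}$ times the convolution of $R_{\theta,\rho}(\cdot,t)$ with a kernel $\lambda^n\phi_t(\lambda\,\cdot)$, where the $\phi_t$ are uniformly Schwartz. Also $|R_{\theta,\rho}|\le2$. Theorem 2 and (13) therefore give, for every fixed ball $B$,
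$$
\int_{\mathbb S^{d-1}}\|u_{\theta,\rho}\|_{L^1(B)}\,d\theta\lesssim\lambda^{1+m/2+\varepsilon}H/\rho+\lambda^{-N}. \tag{14}
$$

**Step 3: Inverting the Euclidean slices.** Let $(\Xi,\zeta)$ be dual to $(X,w)$. Let $\chi_0$ be a smooth even function, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $\Pi_\lambda$ be the multiplier $\chi_0(|\Xi|/\lambda)\chi_0(|\zeta|/\lambda)$.

Put $\chi_1=\chi_0-\chi_0(2\,\cdot)$. Split $\Pi_\lambda\tilde\sigma$ into pieces with multipliers $\chi_1(|\Xi|/\rho\lambda)\chi_0(|\zeta|/\lambda)$, for dyadic $\rho\le1$. Fourier inversion in polar coordinates shows that such a piece equals
$$
c\,\rho^d\lambda^{d-1}\int_{\mathbb S^{d-1}}u_{\theta,\rho}(\rho\,\theta\cdot X,w)\,d\theta,
$$
with $\chi(s,\zeta)=|s|^{d-1}\chi_1(s)\chi_0(|\zeta|)$ in Step 2. Integrating over bounded $X$ costs a factor $\rho^{-1}$. By (14), the $L^1$ norm of the piece on a fixed ball is
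$$
\lesssim\rho^{d-2}\lambda^{\beta+\varepsilon}H+\lambda^{-N}.
$$
The piece is also bounded pointwise by $C\rho^d\lambda^{d+m}$. Thus all but $O(\log\lambda)$ values of $\rho$ contribute $O(\lambda^{-N})$ in total. Since $d\ge2$ and $\varepsilon$ is arbitrary, every fixed ball $B\subset\mathbb R^{d+m}$ satisfies
$$
\|\Pi_\lambda\tilde\sigma\|_{L^1(B)}\lesssim\lambda^{\beta+\varepsilon}H+\lambda^{-N}. \tag{15}
$$

**Step 4: Duality.** Take a bounded Kantorovich potential for $(\mu,\nu)$. Split it by a fixed partition of unity into two parts, each vanishing near a pole of the sphere. By rotation invariance, it suffices to treat the part vanishing near $e_n$. In the variables $(X,w)$, this part extends to an $O(1)$-Lipschitz function $f$ supported in a fixed ball.

Choose dyadic numbers $\lambda_1$ and $\lambda_0\asymp\lambda_1^\varepsilon$, with $\varepsilon<1$. Put $f_{\lambda_0}=\Pi_{\lambda_0}f$, and $f_\lambda=(\Pi_\lambda-\Pi_{\lambda/2})f$ for dyadic $\lambda_0<\lambda\le\lambda_1$. Then
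$$
\Big\|f-\sum_\lambda f_\lambda\Big\|_\infty\lesssim\lambda_1^{-1},\qquad\|f_\lambda\|_\infty\lesssim\lambda_0/\lambda,\qquad f_\lambda=\Pi_{2\lambda}f_\lambda .
$$
Each $f_\lambda$ is $O(\lambda^{-N})$ outside a fixed ball. Applying (15) with $N$ large gives
$$
W_1(\mu,\nu)\le C\lambda_1^{\beta-1+2\varepsilon}H+C\lambda_1^{-1}.
$$
If $\mu\ne\nu$, take $\lambda_1$ comparable to a large multiple of $1/W_1(\mu,\nu)$. This yields $H\gtrsim W_1(\mu,\nu)^{\beta+2\varepsilon}$. ∎

### A.5 Proof of Corollary 1

Apply Theorem 1 to a Kakeya set of measure zero. Then $\mathrm{H2SW}_1=o(\lambda^{-\beta})$ while $W_1\gtrsim\lambda^{-1}$, which excludes every $\alpha\ge1/\beta$. Theorem 3 now gives the first implication.

If $\mathrm{Kakeya}(m+1)$ fails, some Kakeya set satisfies $|E^\delta|\le\delta^\kappa$ along a sequence $\delta\to0$, with $\kappa>0$. Theorem 1 then gives
$$
\alpha(\mathrm{H2SW}_1)\le\big(\beta+\kappa/(6m+10)\big)^{-1}<1/\beta .
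$$
This proves the second implication. The last assertion follows from the two implications. ∎

## B Additional Materials

**Refined decoupling** [11, Theorem 4.2]. Let $q=2+4/m$ and $\Lambda=K^\varepsilon$. Cover the $K^{-1}$-neighborhood of a compact piece of an elliptic paraboloid in $\mathbb R^{m+1}$ by boundedly overlapping blocks of size $K^{-1/2}\times\dots\times K^{-1/2}\times K^{-1}$. For each block, tile space by dual tubes.

Take polynomially many of these tubes $T$. Let each $f_T$ have Fourier support in a fixed dilate of its block, be bounded by one, and decay rapidly away from $T$ at the scale of $T$. If every point of a set $Y$ lies in at most $k\ge1$ of the dilates $\Lambda T$, then
$$
\int_Y\Big|\sum_Tf_T\Big|^q\lesssim_\varepsilon\Lambda^{C}k^{q/2-1}\sum_T|T|,
$$
where $C$ depends only on $m$. This form follows from the cited one by sorting the packets by $L^q$ norm and summing over balls of radius $\Lambda K$.

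**Lines that mostly lie in a set.** The next lemma is the only place where the Kakeya hypothesis enters.

**Lemma 1.** *Assume $\mathrm{Kakeya}(n+1)$, and fix $C_0,\varepsilon>0$. Let $\delta$ be small and let $\Omega\subset\mathbb R^n\times[0,1]$ be a bounded Borel set. Let $\mathcal L$ be a set of lines $\ell(t)=b+te$ with $|e|\le C_0$, each satisfying*
$$
\big|\{t\in[0,1]:(\ell(t),t)\notin\Omega\}\big|\le\delta^\varepsilon .
$$
*Then, for every $t^*\in\mathbb R$, the set $\{\ell(t^*):\ell\in\mathcal L\}$ has outer measure $\lesssim(1+|t^*|)^n\delta^{-\varepsilon}|\Omega^\delta|$.*

*Proof.* A *full family at scale $M$* consists of one line $\ell_e$ for each slope $e\in M^{-1}\{0,\dots,M-1\}^n$, with intercepts bounded by a fixed constant.

Suppose a family with bounded slopes and intercepts has $\phi M^n$ distinct slopes in $M^{-1}\mathbb Z^n$. By a random choice, $O(\phi^{-1}\log M)$ bounded translates of these slopes cover the full grid. The corresponding shears *complete* the family to a full one, and multiply volumes by at most that factor.

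*(a) Whole segments.* For every $\kappa>0$, the $1/M$-neighborhood of a full family over $0\le t\le1/2$ has volume $\gtrsim_\kappa M^{-\kappa}$.

Otherwise, choose full families $\ell^{(j)}$ with volumes at most $M_j^{-\kappa}$, where $M_j\ge\max(2,M_1\cdots M_{j-1})$. Put $\Delta_0=1$ and $\Delta_j=(M_1\cdots M_j)^{-1}$. The segments $\sum_{j\ge1}\Delta_{j-1}\ell^{(j)}_{e_j}(t)$ form a compact set with every slope in $[0,1]^n$.

Each slice of its $\Delta_j$-neighborhood is covered by $\Delta_{j-1}^{-n}$ copies, scaled by $\Delta_{j-1}$, of the corresponding slice of the $O(1/M_j)$-neighborhood of the $j$th family. Its volume is therefore $\lesssim M_j^{-\kappa}\le\Delta_j^{\kappa/2}$. A finite union of rotated and dilated copies contradicts $\mathrm{Kakeya}(n+1)$.

*(b) Most of each segment.* Suppose each line of a full family leaves $\Omega$ for time $O(M^{-\varepsilon})$ in $[0,1]$. We show that $|\Omega^{1/M}|\gtrsim_\kappa M^{-\kappa}$ for every $\kappa>0$.

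Let $k=\lceil2/\varepsilon\rceil$, and choose $t_1,\dots,t_k$ independently and uniformly in $[0,1/2]$. The lines
$$
\sum_{j=1}^kM^{1-j}\ell_{e_j}(t+t_j)
$$
form a full family at scale $M^k$. Call one of them good if, for each $t\in M^{-1}\mathbb Z\cap[0,1/2]$, some point $(\ell_{e_j}(t+t_j),t+t_j)$ lies in $\Omega$. A given line fails to be good with probability $O(M^{1-k\varepsilon})$. So for large $M$ we can fix the shifts so that half of the lines are good.

Consider the $M^{-k}$-neighborhood of the good lines at time $t$. The part accounted for by the index $j$ is covered by $M^{n(j-1)}$ copies, scaled by $M^{1-j}$, of the slice of $\Omega^{O(1/M)}$ at time $t+t_j$. The total volume is thus $\lesssim k|\Omega^{1/M}|$. Complete the good lines and apply (a) at scale $M^k$. This proves the claim.

Now take any set of lines with bounded slopes and intercepts that leave $\Omega$ for time $O(\delta^\varepsilon)$. Round the slopes to $M^{-1}\mathbb Z^n$ with $M\asymp1/\delta$, thicken $\Omega$ by $O(\delta)$, and complete the family. The claim shows that
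$$
\text{the set of slopes has outer measure }\lesssim\delta^{-\varepsilon}|\Omega^\delta|. \tag{16}
$$

*(c) From slopes to positions.* Sort the lines by the unit cube containing $b$. The corresponding parts of $\Omega^\delta$ overlap boundedly, so we may assume that $b$ is bounded.

Choose an interval $I\subset[0,1]$ of length $1/4$ at distance at least $1/4$ from $t^*$. Put $r=(1+t^{*2})^{1/2}$, so that $|t-t^*|\asymp r$ on $I$. The map
$$
(x,t)\mapsto\Big(\frac{rx}{t-t^*},\ \frac{1+tt^*}{t-t^*}\Big)
$$
is bi-Lipschitz on bounded subsets of $\mathbb R^n\times I$, uniformly in $t^*$. It sends $\ell$ to the line with slope $\ell(t^*)/r$ and intercept $(e-t^*b)/r$. Rescale the new time interval to $[0,1]$ and apply (16). ∎

**Averages over plates.** Fix $h,w>0$. Let $\mathcal A_\xi$ average over translates of
$$
Q_\xi=\{(a,z)\in\mathbb R^{1+m}:|a+\xi\cdot z|\le h,\ |z|\le w\}.
$$

**Lemma 2.** *For any finite list of vectors $\xi_i$ in a fixed bounded set,*
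$$
\big\|\max_i\mathcal A_{\xi_i}|f|\big\|_2^2\lesssim\log(2+w/h)\,\|f\|_2^2
$$
*and*
$$
\big\|(\mathcal A_{\xi_i}f_i)_i\big\|_{L^2(\ell^4)}^2\lesssim\log(2+w/h)\,\big\|(f_i)_i\big\|_{L^2(\ell^4)}^2 .
$$

*Proof.* Linearize the maximum as $\mathcal Tf(x)=\mathcal A_{\xi(x)}f(x)$. All plates have the same volume $|Q|$, and $\mathcal T\mathcal T^*$ has the symmetric kernel
$$
|Q|^{-2}\big|(x+Q_{\xi(x)})\cap(x'+Q_{\xi(x')})\big| .
$$
When $1+|\xi(x)-\xi(x')|w/h\asymp2^k$, this kernel is $O(2^{-k}/|Q|)$. It vanishes unless $x'$ lies in a plate about $x$, parallel to $Q_{\xi(x)}$, of volume $O(2^k|Q|)$. There are $O(\log(2+w/h))$ values of $k$, so Schur's test gives the first bound.

The first bound implies the corresponding bound on $L^2(\ell^\infty)$. Interpolating with the trivial bound on $L^2(\ell^2)$ gives the second. ∎

## C Related Works

**Comparison inequalities.** The sharp exponents in [4, 5, 6] concern all distributions on a Euclidean ball. Our treatment of the Euclidean factor uses two ideas found in [4, 6]: Fourier inversion in polar coordinates, and a perturbation that oscillates in one direction. The Kakeya problem enters through the spherical factor.

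**Kakeya counterexamples.** Placing wave packets with random signs along a Besicovitch set goes back to Fefferman [13]. Theorem 1 adapts this method to the weight in (1).

**Square functions for the cone.** Guth, Wang and Zhang [14] bound a wave by its square function in $L^4(\mathbb R^3)$. Temur [15] obtains the $L^3(\mathbb R^4)$ estimate from a 2026 OpenAI manuscript on local smoothing. Inequality (12) goes in the opposite direction and is at exponent one. Shortening the cone so that each rescaled step involves a paraboloid is a device from [14]. Refined decoupling rests on [12], and was found by the authors of [11] and independently by Du and Zhang.

**Other tools.** The classes in Step 3 of Appendix A.3 follow the atomic decomposition of product Hardy spaces [16], and the cores are chosen by Peetre's maximal function argument. Inequality (11) is the classical local Bessel inequality used by Córdoba and Rubio de Francia. Lemma 2 is a standard form of Córdoba's $L^2$ argument [17]. In Lemma 1, the limiting construction in (a) is standard (compare [19]), and the projective change of variables in (c) is the one relating the Kakeya and Nikodym problems in [18].
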